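\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\P{\mathsf P}
\def\E{\mathsf E}
\def\R{\mathbb R}
\def\bF{\mathbb F}
\def\bH{\mathbb H}
\def\cF{\mathcal F}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\ud{\,\mathrm d}
\def\e{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[Optimal Annuitization with Markovian Mortality]{Optimal Annuitization with Markovian Mortality:\\ Regimes, Threshold Bounds and Smooth Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

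\begin{abstract}
An individual with linear utility may convert a fund into a life annuity, once and at a constant unit price, paying a fixed fee or receiving a fixed incentive. Buttarazzi, De Angelis and Stabile classified the optimal rules when the fund is a geometric Brownian motion and the mortality force is bounded and constant between finitely many jumps. We take the mortality force to be a Borel function of any c\`adl\`ag Borel right process, and the fund to be an independent exponential L\'evy process. We assume a uniform bound on expected discounted wealth, which is weaker than their discounting condition.

In each health state, the annuitization regime is determined by the sign of the fee and the sign of an index that involves the fund only through its mean return and dividend rate. This also decides a critical case left undetermined in the earlier model. The index locates the optimal threshold up to two constant factors. Under the earlier discounting condition these are Wiener--Hopf factors, and both are attained. If the fund has a Brownian component, the value function is locally $C^{1,1}$ in wealth, uniformly over health states. Finally, smooth fit holds for all such mortality models and all contract parameters if and only if the fund has unbounded variation.
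\end{abstract}

\maketitle

\section{Introduction}

A life annuity exchanges capital for an income that lasts until death. The buyer no longer risks outliving their savings, but gives up investment returns and the bequest. Since the exchange cannot be undone, its timing matters, and the best time depends on health as well as on wealth.

We study this timing problem in the form given to it by Buttarazzi, De Angelis and Stabile \cite{BDS}. Their main result, \cite[Thm.~2.7]{BDS}, assigns one of four regimes to each health state: the individual annuitizes above a wealth threshold, below a threshold, at no level of wealth, or at every level. In \cite[Thm.~2.6]{BDS} they also prove smooth fit. Both proofs proceed by backward induction on the number of health shocks. They therefore need a last shock and a mortality force that stays constant between shocks.

In this paper we remove both restrictions and allow the fund to jump. We give a necessary and sufficient condition for each regime, we bound the thresholds from both sides, and we identify the funds for which smooth fit survives in this generality.

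\subsection{Mortality models and earlier results}

The theory of annuity demand starts with Yaari \cite{Y}. The optimal stopping model used here goes back to Hainaut and Deelstra \cite{HD}, who treat a jump-diffusion fund by Wiener--Hopf factorisation and numerical time stepping. De Angelis and Stabile \cite{DS} give a rigorous analysis of the free boundary for a geometric Brownian motion and a smooth deterministic mortality force. Random health shocks enter the model in \cite{BDS}. More recently, Buttarazzi \cite{B} obtained explicit solutions for one shock of known size.

Actuarial models are usually richer. They include diffusions \cite{MP}, affine jump-diffusions \cite{Bi}, and multi-state chains in which illness may be followed by recovery. These fall outside the theorems of \cite{BDS,B}, as does a Gompertz law with random shocks. All of them can be written as functions of a Markovian health state, which is the framework we adopt. From \cite{BDS} we retain linear utility, a constant annuity price, and the independence of market and health. In particular, we do not treat the age-dependent price of \cite{HD,DS}.

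\subsection{Mathematical contribution}

All our results are proved under Assumption \ref{ass}, a uniform bound on expected discounted wealth.

Theorem \ref{thm:region} introduces an index $\Gamma$, defined by a stopping problem for the health process alone. For a given fee, the sign of $\Gamma$ determines the regime. Thus, at a fixed mean return, neither the volatility nor the jumps of the fund can change the regime. They can only move the threshold within a range that we quantify. In \cite[Thm.~2.7]{BDS} the regime is read from a limit involving the value function after the next shock. The test in \cite[Cor.~5.11]{BDS} evaluates that limit from the data, except in a critical case. Corollary \ref{cor:jump} decides the critical case and extends the test to infinitely many shocks.

Indices defined as optimal ratios are due to Gittins \cite{G}. Their use for families of stopping problems is developed in \cite{EKK,BEK}. The link between indices of L\'evy processes and Wiener--Hopf factors is due to Kaspi and Mandelbaum \cite{KM}, and the proof of Lemma \ref{lem:WH} uses a running-supremum argument in the spirit of \cite{BEK}. For deterministic mortality, the affine running reward from which we start appears in \cite[Eq.~(3.2)]{DS}. It is also known that the fund can be eliminated when there is no fee \cite[Rem.~3.2]{DS}, \cite[Prop.~5.4]{BDS}. Our addition is a comparison of two indices, which shows that the problem without the fund governs every value of the fee.

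Theorem \ref{thm:value} concerns regularity. When the fund has a Brownian component, we bound the second derivative of the value function in wealth, with no regularity assumption on the mortality force. Related $C^1$ results are known under probabilistic regularity of the boundary \cite{DP} and, for degenerate diffusions, in the directions of the noise \cite{FFR}. As in the classical obstacle problem \cite{C}, we deduce the bound from quadratic growth near the stopping region. No Harnack inequality is available for a general health process, so we obtain that growth from a self-improving estimate for Gaussian averages.

We then prove that smooth fit holds for all mortality models and contract parameters exactly when the fund has unbounded variation. For the perpetual American put, the criterion is instead the regularity of a half-line \cite{AK}; see \cite{LM} for finite maturity. The two criteria differ because a process of bounded variation can be regular for both half-lines, while ageing can move the threshold faster than such a process can follow.

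\subsection{Structure of the paper}

Section \ref{sec:form} sets up the model and states the two theorems. Section \ref{sec:jump} specialises the first of them to health shocks and gives a numerical example. The theorems are proved in Sections \ref{sec:region} and \ref{sec:reg}. The preliminary results are proved in Appendix \ref{app}.

\section{Problem Formulation}\label{sec:form}

\subsection{The fund and the mortality force}

Let $\theta$ be the mean return of the fund, let $\alpha\ge0$ be its dividend rate, and put $\delta\coloneqq\theta-\alpha$. Wealth evolves as
\[
X_t=xL_t,\qquad L_t\coloneqq\e^{Z_t},\qquad x>0,
\]
where $Z$ is a L\'evy process with $Z_0=0$ and $\E[L_t]=\e^{\delta t}$. We denote the variance of its Gaussian part by $\sigma^2$, with $\sigma\ge0$. Geometric Brownian motion is the case with $\sigma>0$ and no jumps.

The health state $Y$ is a Borel right process with infinite lifetime and c\`adl\`ag paths in a Polish space $E$. It is independent of $Z$ and starts from $y$ under $\P_y$. This class contains conservative Feller processes and non-explosive Markov jump processes. Age may be one of the coordinates of $Y$.

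Let $\bH$ and $\bF=(\cF_t)_{t\ge0}$ be the usual augmentations of the filtrations generated by $Y$ and by $(Z,Y)$. The pair $(Z,Y)$ is strong Markov for $\bF$, and $\cF_0$ is $\P_y$-trivial (cf.\ \cite{Sh}). We write $\cT(\bH)$ and $\cT(\bF)$ for the sets of stopping times with values in $[0,\infty]$.

The subjective mortality force is $\mu(Y_t)$, where $\mu:E\to[0,\infty)$ is Borel and $t\mapsto\mu(Y_t)$ is a.s.\ locally integrable. Given a discount rate $\rho>0$, set
\[
D_t\coloneqq\exp\Big(-\rho t-\int_0^t\mu(Y_s)\ud s\Big),\qquad
a(y)\coloneqq\E_y\Big[\int_0^\infty D_t\ud t\Big]\le\frac1\rho,\qquad
r_0\coloneqq\rho+\inf_E\mu .
\]
The following condition is in force throughout.

\begin{assumption}\label{ass}
$\displaystyle \bar A\coloneqq\sup_{y\in E}\E_y\Big[\int_0^\infty\e^{\delta t}D_t\ud t\Big]<\infty$.
\end{assumption}

The discounting condition \cite[Ass.~2.3]{BDS} reads $\delta<r_0$, and it gives $\bar A\le1/(r_0-\delta)$. Assumption \ref{ass} is strictly weaker. For example, it holds for every $\delta$ under a Gompertz law.

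\subsection{The annuitization problem}

Each unit of capital buys a lifelong income at a constant rate $c>0$. In the notation of \cite{BDS}, $c=\hat\rho+\hat\mu$. The money's worth of the annuity is $\hat f(y)\coloneqq c\,a(y)$. A purchase entails a fee $K\in\R$, which is an incentive when negative, and $\nu\in[0,1]$ is the weight of the bequest. With the time of death integrated out, as in \cite[Eq.~(2.2)]{BDS}, the value function is
\begin{equation}\label{eq:V}
V(x,y)\coloneqq\sup_{\tau\in\cT(\bF)}\E_y\Big[\int_0^\tau D_t\big(\alpha+\nu\mu(Y_t)\big)X_t\ud t+D_\tau\hat f(Y_\tau)(X_\tau-K)\Big].
\end{equation}
Here and below, a term containing the factor $D_\tau$ is zero on $\{\tau=\infty\}$. The value of waiting and the annuitization region in state $y$ are
\[
W(x,y)\coloneqq V(x,y)-\hat f(y)(x-K),\qquad \cS_y\coloneqq\{x>0:W(x,y)=0\}.
\]

\subsection{Preliminaries on optimal stopping}

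Define
\[
g(y)\coloneqq\alpha+\nu\mu(y)+\delta\hat f(y)-c,\qquad g_*\coloneqq c\,(1+|\delta|/\rho).
\]
Then $|g-\alpha-\nu\mu|\le g_*$, and in particular $g\ge-g_*$. For $\tau\in\cT(\bF)$, let
\[
G_y(\tau)\coloneqq\E_y\!\int_0^\tau\! D_tL_t\,g(Y_t)\ud t,\qquad
B_y(\tau)\coloneqq\E_y\!\int_0^\tau\! D_t\ud t,\qquad
\hat B_y(\tau)\coloneqq\E_y\!\int_0^\tau\! D_tL_t\ud t .
\]
The next two results are proved in Appendix \ref{app}.

\begin{proposition}\label{prop:lagr}
Let $C_0\coloneqq1+\delta^+\bar A$ and $C_1\coloneqq C_0+(\alpha+g_*)\bar A$. For all $y\in E$ and $\tau\in\cT(\bF)$,
\begin{equation}\label{eq:int}
\E_y[D_\tau L_\tau]\le C_0,\qquad \E_y\int_0^\infty D_tL_t|g(Y_t)|\ud t\le C_1 .
\end{equation}
Moreover,
\begin{equation}\label{eq:W}
W(x,y)=\sup_{\tau\in\cT(\bF)}\E_y\int_0^\tau D_t\big(cK+X_tg(Y_t)\big)\ud t
=\sup_{\tau\in\cT(\bF)}\big(cKB_y(\tau)+xG_y(\tau)\big).
\end{equation}
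\end{proposition}

\begin{lemma}\label{lem:DP}
For $k,\gamma\in\R$, let $F(x,y)\coloneqq ck+x(g(y)-\gamma)$ and
\[
U(x,y)\coloneqq\sup_{\tau\in\cT(\bF)}\E_y\int_0^\tau D_tF(X_t,Y_t)\ud t .
\]
\begin{itemize}
\item[(a)] The function $U$ is Borel and, for every $\zeta\in\cT(\bF)$,
\[
D_\zeta U(X_\zeta,Y_\zeta)=\esssup_{\tau\ge\zeta}\E_y\Big[\int_\zeta^\tau D_tF(X_t,Y_t)\ud t\,\Big|\,\cF_\zeta\Big].
\]
\item[(b)] The process $D_tU(X_t,Y_t)+\int_0^tD_sF(X_s,Y_s)\ud s$ is a right-continuous, uniformly integrable supermartingale. It is a martingale up to
\[
\tau^*\coloneqq\inf\{t\ge0:U(X_t,Y_t)=0\}.
\]
This is the smallest optimal time, and $U(X_{\tau^*},Y_{\tau^*})=0$ on $\{\tau^*<\infty\}$.
\item[(c)] If $k=0$, then $U(x,y)=x\,v_\gamma(y)$, where
\[
v_\gamma(y)\coloneqq\sup_{\tau\in\cT(\bH)}\E_y\int_0^\tau\e^{\delta t}D_t\big(g(Y_t)-\gamma\big)\ud t .
\]
\end{itemize}
\end{lemma}

From now on $\tau^*$ refers to $k=K$ and $\gamma=0$, for which $U=W$.

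\subsection{Optimal annuitization rules}

We introduce two indices:
\begin{equation}\label{eq:ind}
I(y)\coloneqq\sup_{\tau\in\cT(\bF)}\frac{G_y(\tau)}{B_y(\tau)},\qquad
\Gamma(y)\coloneqq\sup_{\tau\in\cT(\bH)}\frac{\E_y\int_0^\tau\e^{\delta t}D_t\,g(Y_t)\ud t}{\E_y\int_0^\tau\e^{\delta t}D_t\ud t}.
\end{equation}
In suprema of ratios we always require $\P_y(\tau>0)>0$. Both indices take values in $(-\infty,\infty]$ and are independent of $K$. The index $\Gamma$ depends on the fund only through $\theta$ and $\alpha$, and it is finite if $\mu$ is bounded. By definition,
\begin{equation}\label{eq:Gv}
\Gamma(y)\le\gamma\iff v_\gamma(y)=0 .
\end{equation}

Let $\overline Z$ and $\underline Z$ be the running supremum and infimum of $Z$, and let $e_r$ be an independent exponential time with rate $r>0$. The Wiener--Hopf factorisation \cite[Thm.~VI.5]{Be} says that $Z_{e_r}$ has the law of the sum of independent copies of $\overline Z_{e_r}$ and $\underline Z_{e_r}$. Hence the numbers
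\[
m_-(r)\coloneqq\E\big[\exp(\underline Z_{e_r})\big]\in(0,1],\qquad m_+(r)\coloneqq\E\big[\exp(\overline Z_{e_r})\big]\in[1,\infty]
\]
satisfy $m_-(r)m_+(r)=r/(r-\delta)<\infty$ when $r>\delta$. We define the finite positive constants
\[
\kappa_-\coloneqq m_-(r_0),\qquad
\kappa_+\coloneqq\begin{cases}m_+(r_0)&\text{if }\delta<r_0,\\
(1+\bar A\e^{\delta})\,\e^{\delta+1}m_+(\delta+1)&\text{if }\delta\ge r_0.\end{cases}
\]
For geometric Brownian motion with $\delta<r_0$ we have $\kappa_\pm=\gamma^\pm/(\gamma^\pm-1)$, where $\gamma^-<0$ and $\gamma^+>1$ are the roots of $\frac12\sigma^2\gamma(\gamma-1)+\delta\gamma=r_0$.

\begin{theorem}[Optimal annuitization region]\label{thm:region}
Let Assumption \ref{ass} hold and let $y\in E$. Then $\cS_y=\{x>0:cK+xI(y)\le0\}$. The indices $I(y)$ and $\Gamma(y)$ have the same sign, and
\begin{equation}\label{eq:comp}
\kappa_-|\Gamma(y)|\le|I(y)|\le\kappa_+|\Gamma(y)| .
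\end{equation}
With $b(y)\coloneqq c|K|/|I(y)|$ when $I(y)\ne0$, the regimes are as follows.
\begin{itemize}
\item[(1)] Let $K>0$.
\begin{itemize}
\item[(i)] If $\Gamma(y)\ge0$, then $\cS_y=\varnothing$.
\item[(ii)] If $\Gamma(y)<0$, then $\cS_y=[b(y),\infty)$.
\end{itemize}
\item[(2)] Let $K<0$.
\begin{itemize}
\item[(iii)] If $\Gamma(y)>0$, then $\cS_y=(0,b(y)]$.
\item[(iv)] If $\Gamma(y)\le0$, then $\cS_y=(0,\infty)$.
\end{itemize}
\item[(3)] Let $K=0$. Then $\cS_y=\varnothing$ if $\Gamma(y)>0$, and $\cS_y=(0,\infty)$ otherwise.
\end{itemize}
In cases \textup{(ii)} and \textup{(iii)},
\begin{equation}\label{eq:bb}
\frac{c|K|}{\kappa_+|\Gamma(y)|}\le b(y)\le\frac{c|K|}{\kappa_-|\Gamma(y)|}.
\end{equation}
In particular $0<b(y)<\infty$, unless $\Gamma(y)=\infty$, in which case $b(y)=0$ and $\cS_y=\varnothing$. If $\mu$ is constant, the upper bound in \eqref{eq:bb} is an equality in case \textup{(ii)}, and the lower bound is an equality in case \textup{(iii)}.
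\end{theorem}

\begin{theorem}[Value function]\label{thm:value}
Under Assumption \ref{ass}, the map $x\mapsto V(x,y)$ is convex and Lipschitz, uniformly in $y$. Moreover, the following statements hold.
\begin{itemize}
\item[(1)] If $\sigma>0$, then for every $y$ the derivative $V_x(\cdot,y)$ exists and is locally Lipschitz on $(0,\infty)$, with
\[
0\le x^2V_{xx}(x,y)\le C(|K|+x)\qquad\text{for a.e.\ }x>0 .
\]
The constant $C$ depends only on $(\sigma,\theta,\alpha,\rho,c,\bar A)$.
\item[(2)] If $Z$ has unbounded variation, then $V(\cdot,y)\in C^1((0,\infty))$ for every $y$. If in addition $K\ne0$, then $\tau^*$ is the only optimal time, up to null sets.
\item[(3)] Let $Z$ have bounded variation, and fix $\rho>0$, $K>0$ and $\nu\in(0,1]$. Then there are a rate $c>0$ and a deterministic, bounded, continuous, non-decreasing mortality force satisfying Assumption \ref{ass} such that, for some $y$, the map $V(\cdot,y)$ is not differentiable at $b(y)\in(0,\infty)$.
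\end{itemize}
\end{theorem}

Part (1) cannot be improved to $C^2$. For geometric Brownian motion and constant mortality, the formulae in \cite[Sec.~3]{BDS} show that $V_{xx}$ jumps at the threshold.

Theorem \ref{thm:region} has a simple economic reading. Postponing the purchase earns $g(Y_t)$ per unit of wealth, and it earns $cK$ because the fee is deferred. The index $\Gamma$ is the best average of the first gain that can be achieved by watching one's health. If $K\Gamma\ge0$, the two motives do not conflict and wealth plays no role. If $K\Gamma<0$, the fee dominates at low wealth and the fund dominates at high wealth.

The threshold is exactly proportional to $|K|$. Also, $g/c$ is non-decreasing in $\nu$ and non-increasing in $c$. Therefore $\cS_y$ shrinks as the bequest motive grows and expands as the annuity becomes cheaper. These monotonicity properties were observed numerically, for one shock, in \cite[Sec.~3]{BDS}.

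\section{Annuitization decisions under health shocks}\label{sec:jump}

In this section $Y$ is a non-explosive Markov jump process. It leaves $y$ at a finite rate $\lambda(y)$, and its next state has law $Q(y,\cdot)$. The number of jumps may be infinite and states may be revisited. Put $q\coloneqq\rho+\mu+\lambda-\delta$. Integrating only up to the first jump gives $\int_0^\infty\e^{-q(y)t}\ud t\le\bar A$, so $q>0$.

\begin{corollary}\label{cor:jump}
Let $u_0\coloneqq0$ and $u_{j+1}\coloneqq[g+\lambda Qu_j]^+/q$. Then $u_j\uparrow v_0$. The function $R\coloneqq g+\lambda Qv_0$ has the same sign as $\Gamma$, and
\[
\frac{|R|}{1+\lambda\bar A}\le|\Gamma|\le|R| .
\]
In particular, if $R(y)=0$, then $\cS_y=\varnothing$ for $K>0$ and $\cS_y=(0,\infty)$ for $K\le0$.
\end{corollary}

\begin{proof}
Let $\xi_j$ be the $j$-th jump time. For each $\tau\in\cT(\bH)$ there is a constant $t\in[0,\infty]$ such that $\tau\wedge\xi_1=t\wedge\xi_1$, $\P_y$-a.s. We apply Lemma \ref{lem:DP}(a) at $\zeta=\xi_1$, with the deterministic fund $Z_t=\delta t$, and integrate over the law of $(\xi_1,Y_{\xi_1})$. This gives
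\begin{equation}\label{eq:Rg}
v_\gamma(y)=\sup_{t\ge0}R_\gamma(y)\int_0^t\e^{-q(y)s}\ud s=\frac{[R_\gamma(y)]^+}{q(y)},\qquad R_\gamma\coloneqq g-\gamma+\lambda Qv_\gamma .
\end{equation}
The map $\gamma\mapsto v_\gamma(y)$ is non-increasing and $\bar A$-Lipschitz. Hence the difference quotients of $\gamma\mapsto R_\gamma(y)$ lie in $[-1-\lambda(y)\bar A,-1]$. By \eqref{eq:Gv} and \eqref{eq:Rg}, the unique zero of this map is $\Gamma(y)$. This proves the comparison between $R=R_0$ and $\Gamma$. The last claim then follows from Theorem \ref{thm:region}.

By induction, \eqref{eq:Rg} gives $u_j\le u_{j+1}\le v_0$ and $v_0-u_{j+1}\le(\lambda/q)\,Q(v_0-u_j)$. Iterating the last inequality,
\[
(v_0-u_j)(y)\le\E_y\big[\e^{\delta\xi_j}D_{\xi_j}v_0(Y_{\xi_j})\big]\le\E_y\int_{\xi_j}^\infty\e^{\delta t}D_t|g(Y_t)|\ud t .
\]
The right-hand side tends to zero by \eqref{eq:int}, because $\xi_j\uparrow\infty$.
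\end{proof}

Conditioning on the first jump shows that $(\rho+\mu+\lambda)\hat f=c+\lambda Q\hat f$. With this identity, the recursion \cite[Eq.~(2.14)]{BDS} becomes $R=g+\lambda Q(R^+/q)$. In the model of \cite{BDS}, our $R$ is therefore the function $R(n,\mu)$ used there for $K=0$. It also equals the coefficient $P(n,\mu)$ of \cite[Cor.~5.11]{BDS}, since the function $V_n^\infty$ of that paper is $\hat f+v_0$. Thus $R(n,\mu)$ classifies the regimes for every $K$. The undetermined case, $P(n,\mu)=0$ with $K>0$, always belongs to regime (i).

As an illustration, take a healthy state $0$ and an impaired state $1$, with illness rate $\lambda(0)$ and recovery rate $\lambda(1)$. If $g(0)\le g(1)$, then \eqref{eq:Rg} yields
\[
\Gamma(1)=g(1),\qquad \Gamma(0)=\frac{q(1)g(0)+\lambda(0)g(1)}{q(1)+\lambda(0)} .
\]
We take the financial, contract and preference parameters from \cite[Table~1]{BDS}, where $K=1500$. We set $\mu(0)=0.044623$, $\mu(1)=2\mu(0)$ and $\lambda(0)=0.1$.

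Without recovery, $\Gamma(1)\approx-0.0047$, so an impaired individual annuitizes once wealthy enough. The index increases with the recovery rate and changes sign at $\lambda(1)\approx0.157$. Above that rate an impaired individual does not annuitize at any level of wealth, whatever the volatility. For $\lambda(1)=0.2$ we find $\Gamma(0)\approx-0.00837$, $\kappa_-\approx0.772$ and $\kappa_+\approx1.876$. By \eqref{eq:bb}, the threshold in the healthy state then lies between about $11{,}700$ and $28{,}400$.

\section{The Annuitization Region with a General Mortality Force}\label{sec:region}

The proof of Theorem \ref{thm:region} rests on a comparison of $B_y(\tau)$ and $\hat B_y(\tau)$ that is uniform in $\tau$. We first prove it for a constant discount rate.

\subsection{A Wiener--Hopf estimate}

\begin{lemma}\label{lem:WH}
For $r>0$ and $\tau\in\cT(\bF)$,
\begin{equation}\label{eq:WH}
m_-(r)\,\E_y\int_0^\tau\e^{-rt}\ud t\le\E_y\int_0^\tau\e^{-rt}L_t\ud t\le m_+(r)\,\E_y\int_0^\tau\e^{-rt}\ud t .
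\end{equation}
If $r>\delta$, neither constant can be improved.
\end{lemma}

\begin{proof}
Let $\varphi$ be bounded and non-decreasing, and put $\psi(z)\coloneqq\E[\varphi(z+\underline Z_{e_r})]$. The Wiener--Hopf factorisation gives $\E[\varphi(z+Z_{e_r})]=\E[\psi(z+\overline Z_{e_r})]$ for all $z$. By the strong Markov property and the monotonicity of $\psi$,
\begin{equation}\label{eq:tail}
\E_y\int_\tau^\infty\e^{-rt}\varphi(Z_t)\ud t
=\E_y\int_\tau^\infty\e^{-rt}\psi\Big(\sup_{\tau\le s\le t}Z_s\Big)\ud t
\le\E_y\int_\tau^\infty\e^{-rt}\psi(\overline Z_t)\ud t .
\end{equation}
For $\tau=0$ this is an equality. Subtracting \eqref{eq:tail} from that equality, we obtain
\begin{equation}\label{eq:head}
\E_y\int_0^\tau\e^{-rt}\varphi(Z_t)\ud t\ge\E_y\int_0^\tau\e^{-rt}\psi(\overline Z_t)\ud t\ge\psi(0)\,\E_y\int_0^\tau\e^{-rt}\ud t .
\end{equation}
The lower bound in \eqref{eq:WH} follows by taking $\varphi(z)=\e^z\wedge n$ and letting $n\to\infty$. For the upper bound, apply \eqref{eq:head} to $-Z$ with $\varphi(z)=-(\e^{-z}\wedge n)$.

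If $r>\delta$, all the integrals are finite for $\varphi(z)=\e^z$, and then $\psi(z)=m_-(r)\e^z$. Take $\tau=\inf\{t:Z_t>\eps\}$, which is a.s.\ positive. Since $Z_\tau=\overline Z_\tau$ on $\{\tau<\infty\}$, equality holds in \eqref{eq:tail}, and hence in the first inequality of \eqref{eq:head}. As $\overline Z_t\le\eps$ for $t<\tau$,
\[
\E_y\int_0^\tau\e^{-rt}L_t\ud t\le\e^\eps m_-(r)\,\E_y\int_0^\tau\e^{-rt}\ud t .
\]
Letting $\eps\downarrow0$ shows that $m_-(r)$ is optimal. The first passage below $-\eps$ gives the optimality of $m_+(r)$ in the same way.
\end{proof}

\begin{proposition}\label{prop:BB}
For all $y\in E$ and $\tau\in\cT(\bF)$, we have $\kappa_-B_y(\tau)\le\hat B_y(\tau)\le\kappa_+B_y(\tau)$.
\end{proposition}

\begin{proof}
Let $M$ be adapted, continuous and non-increasing, with values in $(0,1]$. Then $M_t=\int_0^1\ind_{\{t<\zeta_u\}}\ud u$, where $\zeta_u\coloneqq\inf\{t:M_t\le u\}$. Apply \eqref{eq:WH} to $\tau\wedge\zeta_u$ and integrate in $u$. This shows that \eqref{eq:WH} remains true with $\e^{-rt}M_t$ in place of $\e^{-rt}$. The choice $r=r_0$ and $M_t=\e^{r_0t}D_t$ proves the lower bound. It also proves the upper bound when $\delta<r_0$.

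Now let $\delta\ge r_0$. The choice $r=\delta+1$ and $M=D$ gives
\[
\hat B_y(\tau\wedge1)\le\e^{\delta+1}m_+(\delta+1)B_y(\tau).
\]
For $t\in[0,1]$ we have
\[
\E_y[D_1L_1\ind_{\{\tau>1\}}]\le\E_y[D_tL_1\ind_{\{\tau>t\}}]\le\e^{\delta}\,\E_y[D_tL_t\ind_{\{\tau>t\}}].
\]
Integrating in $t$, we see that the left-hand side is at most $\e^\delta\hat B_y(\tau\wedge1)$. By the Markov property at time $1$,
\[
\hat B_y(\tau)\le\hat B_y(\tau\wedge1)+\bar A\,\E_y[D_1L_1\ind_{\{\tau>1\}}]\le(1+\bar A\e^\delta)\hat B_y(\tau\wedge1)\le\kappa_+B_y(\tau).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:region}}

By \eqref{eq:W}, $x\in\cS_y$ if and only if $cKB_y(\tau)+xG_y(\tau)\le0$ for all $\tau$. This is equivalent to $cK+xI(y)\le0$.

Let $\gamma\in\R$. By Lemma \ref{lem:DP}(c) and \eqref{eq:Gv}, the inequality $G_y(\tau)\le\gamma\hat B_y(\tau)$ holds for all $\tau\in\cT(\bF)$ if and only if $\Gamma(y)\le\gamma$. Therefore
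\[
\Gamma(y)=\sup_{\tau\in\cT(\bF)}\frac{G_y(\tau)}{\hat B_y(\tau)},\qquad\text{whereas}\qquad
I(y)=\sup_{\tau\in\cT(\bF)}\frac{G_y(\tau)}{\hat B_y(\tau)}\cdot\frac{\hat B_y(\tau)}{B_y(\tau)} .
\]
The last factor lies in $[\kappa_-,\kappa_+]$ by Proposition \ref{prop:BB}. If $\Gamma(y)>0$, both suprema may be restricted to times with $G_y(\tau)>0$, and we get $\kappa_-\Gamma(y)\le I(y)\le\kappa_+\Gamma(y)$. If $\Gamma(y)\le0$, then $G_y(\tau)\le0$ for all $\tau$, and we get $\kappa_+\Gamma(y)\le I(y)\le\kappa_-\Gamma(y)$. This proves the equality of signs and \eqref{eq:comp}. Statements (1)--(3) and \eqref{eq:bb} follow by solving $cK+xI(y)\le0$ for $x$.

Finally, let $\mu$ be constant. Then $D_t=\e^{-r_0t}$, Assumption \ref{ass} forces $\delta<r_0$, and $g$ is a constant equal to $\Gamma$. The optimality of the constants in Lemma \ref{lem:WH} gives $I=\kappa_-\Gamma$ if $\Gamma<0$ and $I=\kappa_+\Gamma$ if $\Gamma>0$. \qed

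\section{Regularity of the Value Function}\label{sec:reg}

It suffices to prove Theorem \ref{thm:value} for $W$, because $0\le\hat f\le c/\rho$. By \eqref{eq:int} and \eqref{eq:W}, the map $W(\cdot,y)$ is convex and $C_1$-Lipschitz, and
\begin{equation}\label{eq:growth}
0\le W(x,y)\le c|K|/\rho+C_1x .
\end{equation}
If $x\in\cS_y$, the supermartingale property in Lemma \ref{lem:DP}(b) and the bound $g\ge-g_*$ give
\begin{equation}\label{eq:contact}
\E_y[D_tW(X_t,Y_t)]+\E_y\int_0^tD_sX_s\,g^+(Y_s)\ud s\le\big(c|K|+g_*x\,\e^{\delta^+t}\big)\,t,\qquad t\ge0 .
\end{equation}

\subsection{Funds with a Brownian component}

Let $\sigma>0$. In this subsection, $C$ denotes constants that depend only on $(\sigma,\theta,\alpha,\rho,c,\bar A)$. Put $w(x)\coloneqq|K|+x$ and
\[
\Delta_hW(x,y)\coloneqq W(x\e^h,y)+W(x\e^{-h},y)-2W(x,y).
\]
Fix $\eps\in(0,1)$ and define
\[
N\coloneqq\sup\Big\{\frac{[\Delta_hW(x,y)]^+}{h^2w(x)}:\ x>0,\ y\in E,\ \eps\le|h|\le2\Big\}.
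\]
This number is finite by \eqref{eq:growth}. We will show that $N\le C(1+\sqrt N)$, which bounds $N$ independently of $\eps$.

\begin{lemma}\label{lem:quad}
If $x\in\cS_y$ and $\eps\le|h|\le2$, then $W(x\e^h,y)\le C(1+\sqrt N)\,h^2w(x)$.
\end{lemma}

\begin{proof}
Let $t\coloneqq h^2/\sigma^2$ and $\Phi(z)\coloneqq\E_y[D_tW(\e^zX_t,Y_t)]$, where $X_0=x$. Since $t\le4/\sigma^2$, \eqref{eq:contact} gives
\begin{equation}\label{eq:q1}
\Phi(0)+\E_y\int_0^tD_sX_s\,g^+(Y_s)\ud s\le Ch^2w(x).
\end{equation}
For the initial wealth $x\e^h$, split the integral in \eqref{eq:W} at time $t$ and use Lemma \ref{lem:DP}(a). Together with \eqref{eq:q1}, this yields
\begin{equation}\label{eq:q2}
W(x\e^h,y)\le c|K|t+\e^2\,\E_y\int_0^tD_sX_s\,g^+(Y_s)\ud s+\Phi(h)\le Ch^2w(x)+\Phi(h).
\end{equation}

It remains to estimate $\Phi(h)$. Write $Z_t$ as the sum of its Gaussian part, which is centred with variance $h^2$, and a remainder $Z^0_t$. The Gaussian part is independent of $(Z^0_t,Y)$. Denoting its density by $p$, we have
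\[
\Phi(z)=\int_\R\phi(u)\,p(u-z)\ud u,\qquad \phi(u)\coloneqq\E_y\big[D_tW(x\e^{u+Z^0_t},Y_t)\big]\ge0 .
\]
A direct computation shows that $p(u-h)^2=\e\,p(u)\,p(u-2h)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:q3}
\Phi(h)^2\le\e\,\Phi(0)\,\Phi(2h).
\end{equation}
On the other hand, the definition of $N$ gives
\begin{equation}\label{eq:q4}
\Phi(2h)=2\Phi(h)-\Phi(0)+\E_y\big[D_t\Delta_hW(\e^hX_t,Y_t)\big]\le2\Phi(h)+CNh^2w(x).
\end{equation}
Set $\ell\coloneqq\Phi(h)/(h^2w(x))$. Inserting \eqref{eq:q1} and \eqref{eq:q4} into \eqref{eq:q3}, we find $\ell^2\le C(\ell+N)$. Hence $\ell\le C(1+\sqrt N)$, and \eqref{eq:q2} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}--(1)]
Fix $(x,y)$ and $h\in[\eps,1]$. Let $\zeta$ be the minimum of the three times $\tau^*$ that correspond to the initial wealths $x\e^{-h}$, $x$ and $x\e^h$. The martingale property in Lemma \ref{lem:DP}(b) holds up to $\zeta$ in each of the three problems. Thus, with $X_0=x$,
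\[
\Delta_hW(x,y)=(\e^h+\e^{-h}-2)\,xG_y(\zeta)+\E_y\big[D_\zeta\Delta_hW(X_\zeta,Y_\zeta)\big].
\]
On $\{\zeta<\infty\}$, one of the points $\e^{-h}X_\zeta$, $X_\zeta$, $\e^hX_\zeta$ belongs to $\cS_{Y_\zeta}$. The other two are at logarithmic distance $h$ or $2h$ from it. Lemma \ref{lem:quad} and $W\ge0$ then give
\[
\Delta_hW(X_\zeta,Y_\zeta)\le C(1+\sqrt N)\,h^2w(X_\zeta).
\]
Using \eqref{eq:int}, we conclude that $\Delta_hW(x,y)\le C(1+\sqrt N)h^2w(x)$. For $h\in[1,2]$ the same bound follows from \eqref{eq:growth}, and $\Delta_{-h}W=\Delta_hW$. Hence $N\le C(1+\sqrt N)$. Since $N$ is finite, $N\le C$.

As $\eps$ is arbitrary, $\Delta_hW(x,y)\le Ch^2w(x)$ for all $|h|\le2$. Therefore $u(z)\coloneqq W(\e^z,y)$ satisfies $u''\le Cw(\e^z)$ in the sense of distributions. Convexity of $W(\cdot,y)$ means that $u''-u'\ge0$, and the Lipschitz bound means that $|u'|\le C_1\e^z$. So $u''$ is a locally bounded function. The claim follows because $x^2W_{xx}=u''-u'$ at $x=\e^z$.
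\end{proof}

\subsection{Funds of unbounded variation}

We write $W(x,y;k)$ and $\tau^*(k)$ when the fee is $k$. By \eqref{eq:W}, the map $k\mapsto W(x,y;k)$ is convex, non-decreasing and $(c/\rho)$-Lipschitz. Hence $\tau^*(k)$ is non-decreasing in $k$, and $\tau^+\coloneqq\lim_{k\downarrow K}\tau^*(k)$ is a stopping time. The next lemma is a standard envelope argument and holds for every $Z$.

\begin{lemma}\label{lem:env}
Let $K\ne0$. The time $\tau^+$ is optimal. The left and right derivatives of $k\mapsto W(x,y;k)$ at $K$ are $cB_y(\tau^*)$ and $cB_y(\tau^+)$. They coincide if and only if $W(\cdot,y)$ is differentiable at $x$, and in that case $\tau^*$ is the only optimal time.
\end{lemma}

\begin{proof}
By dominated convergence, $\tau^+$ and $\tau^-\coloneqq\lim_{k\uparrow K}\tau^*(k)$ are both optimal for the fee $K$. Since $\tau^-\le\tau^*$ and $\tau^*$ is the smallest optimal time, $\tau^-=\tau^*$.

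If $\tau$ is optimal for a fee $k$, then $cB_y(\tau)$ is a subgradient of $W(x,y;\cdot)$ at $k$, by \eqref{eq:W}. Taking $\tau=\tau^*(k)$ and letting $k$ tend to $K$ from either side, we obtain the two one-sided derivatives.

Since $W(x,y;k)=xW(1,y;k/x)$ and $K\ne0$, differentiability in $k$ is equivalent to differentiability in $x$. When it holds, every optimal $\tau$ satisfies $\tau\ge\tau^*$ and $B_y(\tau)=B_y(\tau^*)$. As $D>0$, this forces $\tau=\tau^*$ a.s.
\end{proof}

\begin{proposition}\label{prop:BV}
Let $K\ne0$ and $x\in\cS_y$. Suppose that some optimal time $\tau$ satisfies $\P_y(\tau>0)>0$. Then the L\'evy measure of $Z$ integrates $|j|$ on $(-1,1)$.
\end{proposition}

\begin{proof}
Let $\iota\in\{-1,1\}$ be the sign of $K$, let $\tilde Z\coloneqq\iota Z$, and let $\Pi$ be the L\'evy measure of $\tilde Z$. Define
\[
\Psi_t(z)\coloneqq D_tW(x\e^{\iota z},Y_t),\qquad H_t\coloneqq\E_y\Big[\int_{t\wedge\tau}^\tau D_s\ud s\,\Big|\,\cF_t\Big],
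\]
where we take the right-continuous version of $H$. The random function $\Psi_t$ depends only on the path of $Y$. The process $H$ is bounded, and $H_t\to H_0=B_y(\tau)>0$ a.s.\ as $t\downarrow0$. By \eqref{eq:contact}, there is $C_2>0$ such that
\begin{equation}\label{eq:up}
\E_y[\Psi_t(\tilde Z_t)]\le C_2t,\qquad t\le1 .
\end{equation}

\emph{Step 1 (a lower bound for $\Psi$).} Let $\zeta\in\cT(\bF)$ and put
\[
\Xi\coloneqq\E_y\Big[\int_\zeta^{\tau\vee\zeta}D_t\big(cK+X_tg(Y_t)\big)\ud t\,\Big|\,\cF_\zeta\Big].
\]
Then $\Xi\ge0$ a.s., since otherwise replacing $\tau$ by $\tau\wedge\zeta$ on $\{\Xi<0\}$ would strictly increase the payoff. For $\eta>0$, Lemma \ref{lem:DP}(a) with initial wealth $\eta x$ gives
\[
D_\zeta W(\eta X_\zeta,Y_\zeta)\ge\eta\,\Xi+(1-\eta)cKH_\zeta\ge(1-\eta)cKH_\zeta .
\]
The outer terms are optional processes evaluated at an arbitrary stopping time. By the optional section theorem and continuity in $\eta$, the inequality between them holds a.s.\ for all times and all $\eta>0$ simultaneously. If $\eta=\e^{-\iota j}$ with $j\ge0$, then $(1-\eta)K\ge|K|(j\wedge1)/2$. Setting $c_1\coloneqq c|K|/2$, we obtain, a.s.,
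\begin{equation}\label{eq:low}
\Psi_t(z)\ge c_1H_t\big((\tilde Z_t-z)^+\wedge1\big)\qquad\text{for all }t\ge0,\ z\in\R .
\end{equation}

\emph{Step 2 (negative jumps of $\tilde Z$).} On a product extension, let $Z'$ be a copy of $\tilde Z$ that is independent of $(Z,Y)$. Then $\Psi_t(Z'_t)$ has the same law as $\Psi_t(\tilde Z_t)$.

Fix $\eps\in(0,1)$ and write $Z'=Z''-J$, where $J_t$ is the sum of the absolute values of the jumps of $Z'$ in $(-1,-\eps)$ up to time $t$. The compound Poisson process $J$ is independent of $(Z'',Z,Y)$. On $\{\tilde Z_t\ge Z''_t\}$ we have $\tilde Z_t-Z'_t\ge J_t$. Hence \eqref{eq:up} and \eqref{eq:low} give
\[
C_2t\ge\E_y[\Psi_t(Z'_t)]\ge c_1\,\E_y\big[H_t\ind_{\{\tilde Z_t\ge Z''_t\}}\big]\,\E[J_t\wedge1].
\]
By symmetry, $\P(\tilde Z_t\ge Z'_t)\ge\frac12$, and so $\P(\tilde Z_t\ge Z''_t)\ge\frac12-\P(J_t>0)$. As $t\downarrow0$,
\[
\P(J_t>0)\to0,\qquad \E_y|H_t-H_0|\to0,\qquad t^{-1}\E[J_t\wedge1]\to\int_{(-1,-\eps)}|j|\,\Pi(\mathrm dj).
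\]
Dividing by $t$ and letting first $t\downarrow0$ and then $\eps\downarrow0$, we get
\[
\int_{(-1,0)}|j|\,\Pi(\mathrm dj)\le\frac{2C_2}{c_1H_0}.
\]

\emph{Step 3 (positive jumps of $\tilde Z$).} Consider the predictable process $O_t\coloneqq D_tW(X_{t-},Y_{t-})$. It equals $\Psi_t(\tilde Z_t)$ for all but countably many $t$. Thus $\E_y[O_t]\le C_2t$ for a.e.\ $t\le1$.

By independence, $Y$ and $Z$ a.s.\ have no common jump times. If $\tilde Z$ has a jump of size $j\in(0,1)$ at time $t$, then \eqref{eq:low} therefore gives
\[
O_t=\Psi_t(\tilde Z_t-j)\ge c_1H_t\,j .
\]
Let $\beta\coloneqq2/(c_1H_0)$, and call such a jump \emph{large} if $j>\beta O_t$. At a large jump we must have $H_t<H_0/2$. Since $H_t\to H_0$ a.s., the infimum $T$ of the times of large jumps is an a.s.\ positive stopping time.

There is at most one large jump in $(0,T]$. Write $\overline\Pi(u)\coloneqq\Pi(\{j:u<j<1\})$ for $u\ge0$. The compensation formula yields
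\[
\E_y\int_0^T\overline\Pi(\beta O_t)\ud t\le1 .
\]
Choose $t_1\in(0,1]$ with $\P_y(T>t_1)\ge\frac34$. By Markov's inequality, $\P_y(O_t\le4C_2t)\ge\frac34$ for a.e.\ $t\le1$. Therefore
\[
1\ge\frac12\int_0^{t_1}\overline\Pi(4\beta C_2t)\ud t=\frac12\int_{(0,1)}\Big(t_1\wedge\frac{j}{4\beta C_2}\Big)\Pi(\mathrm dj).
\]
It follows that $\int_{(0,1)}j\,\Pi(\mathrm dj)<\infty$. Together with Step 2, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}--(2)]
If $K=0$, then $W(\cdot,y)$ is linear. Let $K\ne0$. If $\sigma>0$, the claims follow from part (1) and Lemma \ref{lem:env}.

If $\sigma=0$, unbounded variation means that the L\'evy measure does not integrate $|j|$ on $(-1,1)$. By Proposition \ref{prop:BV}, $\tau^+=0$ a.s.\ whenever $x\in\cS_y$. By Lemma \ref{lem:env}, it follows that
\begin{equation}\label{eq:zero}
\lim_{k\downarrow K}\frac{W(x,y;k)}{k-K}=0\qquad\text{for all }y\in E,\ x\in\cS_y .
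\end{equation}
Now let $(x,y)$ be arbitrary and let $k>K$. Since $\tau^*\le\tau^*(k)$, the martingale property for the fee $k$ holds up to $\tau^*$. Hence
\[
\frac{W(x,y;k)-W(x,y;K)}{k-K}=cB_y(\tau^*)+\E_y\Big[D_{\tau^*}\frac{W(X_{\tau^*},Y_{\tau^*};k)}{k-K}\Big].
\]
On $\{\tau^*<\infty\}$ we have $X_{\tau^*}\in\cS_{Y_{\tau^*}}$. So the quotient under the expectation lies in $[0,c/\rho]$, and it tends to zero as $k\downarrow K$ by \eqref{eq:zero}. Thus the right derivative at $K$ is $cB_y(\tau^*)$, which is also the left derivative. Lemma \ref{lem:env} gives differentiability in $x$ and the uniqueness of $\tau^*$. A differentiable convex function is $C^1$, which completes the proof.
\end{proof}

\subsection{Funds of bounded variation}

We construct a mortality force for which $\Gamma$ changes sign with age. By Theorem \ref{thm:region} the threshold then becomes infinite in finite time, so at some age it must outrun the fund.

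\begin{proof}[Proof of Theorem \ref{thm:value}--(3)]
Let $E=[0,\infty)$ and $Y_t=y+t$. Put $\mu_1\coloneqq\delta^++1$ and $q_1\coloneqq\rho+\mu_1-\delta>0$. Every force $\mu\ge\mu_1$ satisfies Assumption \ref{ass} and
\[
\nu\mu-g_*\le g\le\alpha+\nu\mu-c\Big(1-\frac{\delta^+}{\rho+\mu_1}\Big).
\]
Choose $c$ so large that $g\le-1$ wherever $\mu=\mu_1$. Then choose $\mu_2>\mu_1$ so large that $g\ge1$ wherever $\mu=\mu_2$. For $T>0$, let $\mu$ equal $\mu_1$ on $[0,T]$ and $\mu_2$ on $[T+1,\infty)$, and interpolate linearly in between. Clearly $\Gamma(T+1)\ge1$.

We next check that $\Gamma(0)<0$ for large $T$. The stopping times of $\bH$ are constants $u$. For $u\le T$, the ratio defining $\Gamma(0)$ in \eqref{eq:ind} is at most $-1$. For $u>T$, its denominator is at most $1/q_1$ and its numerator is at most
\[
\frac{-(1-\e^{-q_1T})+(\alpha+\mu_2)\e^{-q_1T}}{q_1}.
\]
We fix $T$ so large that this quantity is at most $-1/(2q_1)$. Then $\Gamma(0)\le-\frac12$.

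Set $b(y)\coloneqq\infty$ when $\Gamma(y)\ge0$. By Theorem \ref{thm:region}, we have $b>0$, $b(0)<\infty$ and $b(T+1)=\infty$. In this model $\bF$ is the filtration of $Z$, and $\mu$ and $g$ are bounded and continuous. By \eqref{eq:W} and dominated convergence, $W(x,\cdot)$ is a supremum of continuous functions. Hence the set $\{y:b(y)\le x\}=\{y:W(x,y)\le0\}$ is closed for each $x>0$, and $b$ is lower semicontinuous.

Since $Z$ has bounded variation, $Z_t/t$ converges a.s.\ to its drift $d\in\R$ as $t\downarrow0$ \cite[Thm.~43.20]{Sa}. Let $y_0$ minimise $b(y)\e^{-(d+1)y}$ over $[0,T+1]$. Then $b(y_0)<\infty$, so $y_0<T+1$, and
\[
b(y_0+t)\ge b(y_0)\e^{(d+1)t},\qquad 0\le t\le T+1-y_0 .
\]
The stopping time $\zeta\coloneqq\inf\{t>0:Z_t>(d+1)t\}\wedge(T+1-y_0)$ is a.s.\ positive. Starting from $(b(y_0),y_0)$, we have $X_t\le b(Y_t)$ for $t<\zeta$.

For a fee $k>K$ the threshold is $(k/K)b$, so $\tau^*(k)\ge\zeta$. Therefore $\tau^+\ge\zeta>0=\tau^*$. By Lemma \ref{lem:env}, $W(\cdot,y_0)$ is not differentiable at $b(y_0)$.
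\end{proof}

\appendix
\section{Lagrange formulation and dynamic programming}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:lagr}]
Pathwise, we have
\[
\int_0^T\e^{\delta t}D_t\big(\rho+\mu(Y_t)-\delta\big)\ud t=1-\e^{\delta T}D_T .
\]
By Assumption \ref{ass}, $\int_0^\infty\e^{\delta t}D_t\ud t$ is a.s.\ finite, so $\liminf_{T\to\infty}\e^{\delta T}D_T=0$. Let $T\to\infty$ along a sequence that realises the lower limit, and take expectations. By independence, $\e^{\delta t}$ may be replaced with $L_t$. We obtain
\[
\E_y\int_0^\infty D_tL_t\big(\rho+\mu(Y_t)\big)\ud t=1+\delta\hat B_y(\infty)\le C_0 .
\]
Since $|g|\le\alpha+g_*+\mu$, the second bound in \eqref{eq:int} follows. The same identity and the strong Markov property give the first bound:
\[
\E_y[D_\tau L_\tau]=\E_y\int_\tau^\infty D_tL_t\big(\rho+\mu(Y_t)-\delta\big)\ud t
=1-\E_y\int_0^\tau D_tL_t\big(\rho+\mu(Y_t)-\delta\big)\ud t\le C_0 .
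\]

Next, let $\pi(s)\coloneqq\E_y[D_s]$. The Markov property gives $\E_y[D_ta(Y_t)]=\int_t^\infty\pi(s)\ud s$. Since $a$ is bounded, Assumption \ref{ass} allows us to use Fubini's theorem:
\[
\E_y\int_0^\infty D_tL_t\big(1-\delta a(Y_t)\big)\ud t
=\int_0^\infty\pi(s)\Big(\e^{\delta s}-\delta\int_0^s\e^{\delta t}\ud t\Big)\ud s=a(y).
\]
We apply the strong Markov property to this identity and to the definition of $a$. After multiplication by $c$, this gives
\begin{align*}
\E_y[D_\tau L_\tau\hat f(Y_\tau)]&=\hat f(y)+\E_y\int_0^\tau D_tL_t\big(\delta\hat f(Y_t)-c\big)\ud t,\\
\E_y[D_\tau\hat f(Y_\tau)]&=\hat f(y)-cB_y(\tau).
\end{align*}
Substituting both formulae into \eqref{eq:V} proves \eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:DP}]
For $h=2^{-n}$ and a Borel function $u\ge0$, define
\[
(\mathsf T_nu)(x,y)\coloneqq\Big(\E_y\Big[\int_0^hD_tF(X_t,Y_t)\ud t+D_hu(X_h,Y_h)\Big]\Big)^+ .
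\]
Let $U_n$ be the result of applying $\mathsf T_n$ to the zero function $n2^n$ times. Each $U_n$ is Borel.

Backward induction and the strong Markov property show that the identity in (a) holds for $U_n$, provided that $\tau-\zeta$ is restricted to the grid $\{0,h,2h,\dots,n\}$. These grids increase with $n$. Every stopping time $\tau\ge\zeta$ is the limit, on $\{\zeta<\infty\}$, of the admissible times $\zeta+\big(n\wedge h\lceil(\tau-\zeta)/h\rceil\big)$. By \eqref{eq:int} and dominated convergence, $U_n\uparrow U$ and (a) holds.

For (b) we use the following classical theorem; see \cite{EK}, or \cite[Thm.~2.2]{PS} after mapping $[0,\infty]$ onto a compact interval. Let a gain process be adapted and continuous on $[0,\infty]$, with an integrable supremum of its absolute value. Then it has a right-continuous Snell envelope. This is a uniformly integrable supermartingale which equals, at each stopping time, the essential supremum of the conditional expected gains at later stopping times. The first time at which it meets the gain is the smallest optimal time, and it is a martingale up to that time.

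The theorem applies to the gain $\int_0^tD_sF(X_s,Y_s)\ud s$, by \eqref{eq:int}. The process in (b) is optional, and by (a) it agrees with the Snell envelope at every stopping time. By the optional section theorem, the two are indistinguishable. Since $D>0$, this proves (b).

For (c), let $k=0$. By independence, $\mathsf T_n$ maps a function of the form $x\,v(y)$ to
\[
x\,\Big(\E_y\Big[\int_0^h\e^{\delta t}D_t\big(g(Y_t)-\gamma\big)\ud t+\e^{\delta h}D_hv(Y_h)\Big]\Big)^+ .
\]
Thus $U_n$, and hence $U$, is unchanged if $Z_t$ is replaced by $\delta t$. For that fund $\bF=\bH$, which gives (c).
\end{proof}

\end{document}
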